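# On the Equilibrium and the Lifetime of Discrete Generation Maxwellian Gases

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $N$-particle systems in which all particles collide simultaneously with independently chosen partners, and in which every collision preserves a probability measure $\mu$. When the collision kernel has a density bounded above and below, we show that the density of the equilibrium law with respect to $\mu^{\otimes N}$ is bounded above and below uniformly in $N$, and we identify its limit uniformly over all configurations. For McKean's two-velocity gas, which is eventually absorbed, we compute exactly the Green function of the number of negative velocities, started from one. From any nonconstant configuration the lifetime is asymptotically exponential with mean $2^{N+1}/N$, and the final collapse takes $\log_2\log N+O(1)$ generations in probability. The resampling approximation of the same two-velocity flow has the same Gaussian fluctuations at equilibrium, but its mean lifetime is at most $1.76^N$ for large $N$.

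**Keywords** Interacting particle systems, Maxwellian gases, invariant measures, random mappings, absorption times.

**AMS Subject Classification** Primary: 60K35, 60J10. Secondary: 60F10, 60J80, 82C40.

## 1 Introduction

A nonlinear measure-valued flow can be simulated by many different particle systems. Del Moral, Kouritzin and Miclo [8] compare two of them. In the first, each particle moves from its own position according to a kernel that depends on the population. In the second, the whole population is drawn afresh from a common law. For Feynman-Kac flows they show that the first has the smaller asymptotic variance. One of their other examples is a discrete time version of McKean's Maxwellian gas [14].

For a gas there is a more demanding test than the variance. *Does the particle system give the Boltzmann weight to every configuration, including the exponentially rare ones?* Suppose that each collision preserves a law $\mu$. If particles collide one at a time, with partners other than themselves, then $\mu^{\otimes N}$ is invariant. In [8] all particles collide at once, and this invariance is lost. We show that, for collision densities bounded above and below, the first algorithm nevertheless passes the test up to an explicit bounded factor. The second fails it by an exponential factor as soon as the equilibrium kernel depends on the starting point. McKean's gas is a degenerate case, which we treat through an exact identity.

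The general theory of discrete generation systems provides time-uniform $\mathbb L_p$ estimates [8], concentration inequalities [9] and finite horizon large deviations [7]. Freidlin-Wentzell methods give logarithmic asymptotics for invariant measures of mean field jump processes [2], and exponential bounds on absorption times [11]. These results do not reach the precision of a constant factor. The closest antecedent of our formula for that factor is the WKB computation for diffusions in [3], where the prefactor is accumulated along a backward path.

The failure of detailed balance under simultaneous updating is well known for ensemble samplers [12], and the mean field limit of related samplers is studied in [5]. A parallel dynamics whose equilibrium is close to a Gibbs measure in total variation is constructed in [6], by means of a strong inertial term. Our estimate is pointwise and needs neither inertia nor weak interaction. The one-at-a-time version of McKean's gas, without self-collisions, is the stratified walk of [4] and [1]. To our knowledge, neither the equilibrium density nor the lifetime of the simultaneous systems has been determined before.

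Section 2 introduces the two algorithms and summarizes the results. Section 3 treats general collision kernels and ends with an exactly solvable class. Section 4 is devoted to McKean's gas. The two algorithms are compared in section 5.

## 2 Background

### 2.1 Notation and Collision Algorithm

Let $(E,\mathcal E,\mu)$ be a probability space and put $\mu_N=\mu^{\otimes N}$. We write $\|f\|$ for the supremum norm, $\|\nu\|_{tv}$ for the total mass of $|\nu|$, and $\mathrm{Ent}$ for relative entropy. For $x\in E^N$ we set $m(x)=\frac1N\sum_i\delta_{x^i}$.

A collision kernel $K((x,z),dy)$ is the law of the new state of a particle at $x$ whose partner is at $z$. It defines

$$\mathcal K_\eta(x,dy)=\int\eta(dz)\,K((x,z),dy),\qquad \Phi(\eta)=\eta\mathcal K_\eta .$$

The *collision system* is the Markov chain on $E^N$ with transitions

$$\mathbf P(x,dy)=\prod_{i=1}^N\mathcal K_{m(x)}(x^i,dy^i).\tag{1}$$

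Each particle picks a uniform partner, possibly itself, and all particles are updated together. This is algorithm (1) of [8].

All our kernels satisfy $\int\mu(dx)K((x,z),\cdot)=\mu$ for every $z$. In McKean's gas, $E=\{-1,+1\}$, $\mu$ is uniform and $K((x,z),\cdot)=\delta_{xz}$.

### 2.2 Resampling Algorithm

The *resampling system*, algorithm (6) of [8], has transitions

$$\overline{\mathbf P}(x,\cdot)=\Phi(m(x))^{\otimes N}.\tag{2}$$

Both systems approximate the flow $\eta_{n+1}=\Phi(\eta_n)$.

### 2.3 The Backward Flow

Our general results use the following condition.

$(\mathcal G)$ *We have $K((x,z),dy)=\kappa(x,z,y)\mu(dy)$ for a measurable function $\kappa$. There are constants $0<a<1<A$ such that, for all values of the free variables,*

$$a\le\kappa\le A,\qquad\int\kappa(x,z,y)\,\mu(dx)=\int\kappa(x,z,y)\,\mu(dy)=1.$$

By Doeblin's condition, (1) and (2) then have unique invariant laws $\pi_N$ and $\overline\pi_N$. Condition $(\mathcal G)$ covers every positive $\mu$-preserving collision kernel on a finite space. It excludes McKean's gas, and it excludes kernels with a rejection atom on a continuous space.

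For a signed measure $\eta$ put

$$t_\eta(z,x)=\int\kappa(x,z,y)\,\eta(dy),\qquad T_\eta(z,dx)=t_\eta(z,x)\,\mu(dx).$$

If $\eta$ is a probability measure, then $T_\eta$ is a Markov kernel bounded below by $a\mu$. We denote its invariant law by $\Theta(\eta)$. For a product $T$ of such kernels, with density $t$ given by composition, we set $\mathrm{tr}\,T=\int t(x,x)\mu(dx)$. Finally we define

$$\zeta(\eta)=\exp\sum_{\ell\ge1}\frac{\mathrm{tr}\,T_\eta^\ell-1}{\ell},\qquad W(\eta)=\prod_{n\ge0}\zeta(\Theta^n(\eta)).\tag{3}$$

Convergence is checked in Lemma 3.1. When $E$ is finite, $1/\zeta(\eta)$ is the determinant of $Id-T_\eta$ acting on measures of mass zero. The meaning of $\Theta$ appears in Lemma 3.2: if one step from $\mu_N$ produces the profile $\eta$, then the preceding profile was typically close to $\Theta(\eta)$.

### 2.4 Statement of Main Results

**Theorem 1** *Under $(\mathcal G)$, the density $d\pi_N/d\mu_N$ is bounded above and below uniformly in $N$, and it equals $W(m(x))+O(N^{-1/2}\log N)$ uniformly in $x\in E^N$. If in addition $\mathcal K_\mu(\cdot,G)$ is not $\mu$-almost everywhere constant for some $G\in\mathcal E$, then the essential supremum of $d\overline\pi_N/d\mu_N$ grows exponentially in $N$.*

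The two assertions are Theorem 3.3 and Proposition 5.1.

In McKean's gas the configuration $(+1,\dots,+1)$ is absorbing. Let $\tau$ and $\overline\tau$ be its hitting times for (1) and (2).

**Theorem 2** *For McKean's gas started with exactly one negative velocity,*

$$\mathbb E(\tau)=\sum_{j=1}^N\frac{2^j-1}{j}.$$

*From any nonconstant initial configurations, $N2^{-N-1}\tau$ converges in law to an exponential variable of mean one. From any initial configuration, $\mathbb E(\overline\tau)\le1.76^N$ for large $N$.*

This follows from Theorems 4.1 and 4.3 and Proposition 5.2. The last generations before absorption are described in Theorem 4.4.

## 3 General collision models

In subsections 3.1 and 3.2 we assume $(\mathcal G)$. The letter $C$ denotes constants that depend only on $a$ and $A$ and may change from line to line.

We use the seminorm

$$|\nu|_*=\iint|t_\nu(z,x)|\,\mu(dz)\mu(dx)+\int|t_\nu(x,x)|\,\mu(dx)\ \le\ C\|\nu\|_{tv}.$$

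It is weak enough to apply to empirical measures. Indeed, for a random signed measure $\nu$ and $s\in\{1,2\}$, Fubini's theorem and Jensen's inequality give

$$\mathbb E(|\nu|_*^s)\le C\sup_{\|f\|\le1}\mathbb E(|\nu(f)|^s).\tag{4}$$

We also split off part of the noise. Put $\epsilon=a/2$ and write

$$\kappa=\epsilon+(1-\epsilon)\tilde\kappa .$$

Then $\tilde\kappa$ satisfies $(\mathcal G)$ with constants $a/2$ and $2A$, so the lemmas below apply to it too. A tilde marks the objects built from $\tilde\kappa$. The seminorms attached to $\kappa$ and $\tilde\kappa$ are proportional on measures of mass zero.

### 3.1 One Step Estimates

**Lemma 3.1** *The expressions (3) converge, and $\zeta(\mu)=W(\mu)=1$. For all probability measures $\eta,\eta'$,*

$$|\log\zeta(\eta)-\log\zeta(\eta')|+\|\Theta(\eta)-\Theta(\eta')\|_{tv}+|\log W(\eta)-\log W(\eta')|\le C|\eta-\eta'|_* .$$

*In particular $\zeta$ and $W$ take values in $[C^{-1},C]$.*

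**Proof:** Each $T_\eta$ contracts measures of mass zero by a factor $1-a$. Hence the density $t$ of a product $T$ of $\ell$ such kernels satisfies

$$|t(z,x)-t(z',x)|\le C(1-a)^\ell,\qquad|\mathrm{tr}\,T-1|\le C(1-a)^\ell.\tag{5}$$

The second bound follows from the first by taking $z=x$ and integrating. Thus $\zeta$ is well defined.

For $\ell\ge2$, telescoping and cyclicity of the trace express $\mathrm{tr}\,T_\eta^\ell-\mathrm{tr}\,T_{\eta'}^\ell$ as a sum of $\ell$ terms

$$\iint t_{\eta-\eta'}(z,x)\,t(x,z)\,\mu(dx)\mu(dz),$$

where $t$ is the density of a product of $\ell-1$ kernels. Since $\int t_{\eta-\eta'}(z,x)\mu(dx)=0$, we may replace $t(x,z)$ by $t(x,z)-t(x_0,z)$ for any fixed $x_0$. By (5), each term is at most $C(1-a)^\ell|\eta-\eta'|_*$ in absolute value. For $\ell=1$ we use the diagonal part of the seminorm. This proves the bound on $\log\zeta$.

Let $\theta=\Theta(\eta)$ and $\theta'=\Theta(\eta')$, and let $\beta(\eta)\le1-a$ be the Dobrushin contraction coefficient of $T_\eta$. The identity $\theta-\theta'=(\theta-\theta')T_\eta+\theta'T_{\eta-\eta'}$ yields

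$$(1-\beta(\eta))\|\theta-\theta'\|_{tv}\le\|\theta'T_{\eta-\eta'}\|_{tv}\le\min\{A|\eta-\eta'|_*,\ (1-a)\|\eta-\eta'\|_{tv}\}.\tag{6}$$

The first term in the minimum comes from $\theta'\le A\mu$. For the second, note that $\theta'T_{\eta-\eta'}$ is the image of $\eta-\eta'$ under the Markov kernel $y\mapsto\theta'T_{\delta_y}\ge a\mu$.

Since $t_\mu\equiv1$, we have $\Theta(\mu)=\mu$, $\beta(\mu)=0$ and $\zeta(\mu)=1$. Taking $\mu$ as the first measure in (6), we get $\|\Theta^n(\eta)-\mu\|_{tv}\le2(1-a)^n$ for every $\eta$. Moreover $\beta(\eta)\le\|\eta-\mu\|_{tv}$, so that $\prod_n(1-\beta(\Theta^n(\eta)))^{-1}\le C$. Iterating (6) now gives

$$\|\Theta^n(\eta)-\Theta^n(\eta')\|_{tv}\le C(1-a)^n|\eta-\eta'|_*,\qquad n\ge1.$$

The assertions on $W$ follow by summing the bound on $\log\zeta$ along the two orbits. ∎

The density of $\mathbf P(x,\cdot)$ with respect to $\mu_N$ is

$$p(x,y)=\prod_{i=1}^N\frac1N\sum_{j=1}^N\kappa(x^i,x^j,y^i).$$

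We introduce the density of $\mu_N\mathbf P$ and the associated backward kernel,

$$Z(y)=\int p(x,y)\,\mu_N(dx),\qquad B(y,dx)=\frac{p(x,y)}{Z(y)}\,\mu_N(dx).$$

The obvious bounds are $a^N\le Z\le A^N$. In fact only the cycles of the partner map contribute to $Z$. The expansion that shows this is of the kind used in combinatorial proofs of the Lagrange-Good inversion formula [13].

**Lemma 3.2** *For all $N$, all $y\in E^N$ and all bounded $f$, we have $C^{-1}\le Z(y)\le C$ and*

$$|Z(y)-\zeta(m(y))|\le\frac CN,\qquad\int B(y,dx)\,\big|m(x)(f)-\Theta(m(y))(f)\big|\le\frac{C\|f\|}{\sqrt N}.\tag{7}$$

**Proof:** Fix $y$ and write $\eta=m(y)$, $T_i=T_{\delta_{y^i}}$ and $t_i=t_{\delta_{y^i}}$, so that $T_\eta=\frac1N\sum_iT_i$. If $J$ is a uniform random map from $\{1,\dots,N\}$ to itself, then

$$Z(y)=\mathbb E\int\prod_it_i(x^{J(i)},x^i)\,\mu_N(dx).$$

If $i$ has no preimage under $J$, the variable $x^i$ occurs in a single factor, which integrates to one. Removing such vertices successively leaves only the cycles of $J$. A cycle $c=(i_1,\dots,i_\ell)$ contributes $1+w_c$, where $w_c=\mathrm{tr}(T_{i_\ell}\cdots T_{i_1})-1$.

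A given family of disjoint cycles of total length $L$ is present in $J$ with probability $N^{-L}$. Expanding $\prod_c(1+w_c)$, we therefore obtain

$$Z(y)=\sum_{q\ge0}\frac1{q!}\sum_{\ell_1,\dots,\ell_q\ge1}\frac{N^{-L}}{\ell_1\cdots\ell_q}\sum_{c_1,\dots,c_q}w_{c_1}\cdots w_{c_q}.\tag{8}$$

Here $L=\sum_r\ell_r$, each $c_r$ ranges over $\{1,\dots,N\}^{\ell_r}$, and all $L$ entries must be distinct. Without this last restriction, (8) is the exponential series of $\zeta(\eta)$.

The proportion of $L$-tuples with a repeated entry is at most $L^2/N$, and $L\le\prod_r(2\ell_r)$. By (5),

$$|Z(y)-\zeta(\eta)|\le\frac1N\exp\Big(C\sum_{\ell\ge1}\ell(1-a)^\ell\Big)\le\frac CN.$$

The two-sided bound on $Z$ follows from Lemma 3.1 for large $N$, and from $a^N\le Z\le A^N$ for the remaining $N$.

For the second estimate we use $t_i=\epsilon+(1-\epsilon)\tilde t_i$. Now let the $J(i)$ be independent, equal to a cemetery point $\partial$ with probability $\epsilon$, and uniform otherwise. Then

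$$p(x,y)=\mathbb E\prod_{i:\,J(i)\neq\partial}\tilde t_i(x^{J(i)},x^i).$$

Call $i$ a root if $J(i)=\partial$ or if $i$ is the smallest vertex of a cycle. Deleting the arrows that leave the roots produces a forest. Given $J$, draw $X^i$ independently from $\mu$ at the roots. Then, moving away from the roots, draw $X^i$ from $\tilde T_i(X^{J(i)},\cdot)$. For every bounded $F$,

$$Z(y)\,B(F)(y)=\mathbb E(D\,F(X)),\qquad D=\prod_{i\text{ root on a cycle}}\tilde t_i(X^{J(i)},X^i).\tag{9}$$

We have $D\le(2A)^{\#J}$, where $\#J$ is the number of cycles. For $b\ge1$, expanding $\prod_c(1+(b-1))$ as in (8) gives

$$\mathbb E(b^{\#J})\le\exp\Big((b-1)\sum_{\ell\ge1}\frac{(1-\epsilon)^\ell}{\ell}\Big)=\epsilon^{1-b}.$$

Hence $\mathbb E(D^2)\le C$.

Let $I$ and $I'$ be independent uniform indices. We compare their orbits under $J$ with two independent strings of independent uniform indices, each string having length $\ell\ge1$ with probability $\epsilon(1-\epsilon)^{\ell-1}$. The two strings contain a repeated index with probability at most $C/N$.

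A pair of strings with no repeated index has exactly the same probability of being the pair of orbits of $I$ and $I'$, stopped just before $\partial$. Given such orbits, $X^I$ and $X^{I'}$ are independent, and the orbit $(i_1,\dots,i_\ell)$ produces the law $\mu\tilde T_{i_{\ell-1}}\cdots\tilde T_{i_1}$. The average of this law over all strings is

$$\theta=\sum_{\ell\ge1}\epsilon(1-\epsilon)^{\ell-1}\mu\tilde T_\eta^{\ell-1}.$$

Since $\theta=\epsilon\mu+(1-\epsilon)\theta\tilde T_\eta=\theta T_\eta$, we have $\theta=\Theta(\eta)$. Thus the law of $(X^I,X^{I'})$ is within $C/N$ of $\theta^{\otimes2}$ in total variation, and

$$\mathbb E\big([m(X)(f)-\theta(f)]^2\big)\le C\|f\|^2/N.$$

The Cauchy-Schwarz inequality in (9) completes the proof. ∎

### 3.2 The Equilibrium Theorem

We use the version $h_N(y)=\int\pi_N(dx)\,p(x,y)$ of the density $d\pi_N/d\mu_N$.

**Theorem 3.3** *Under $(\mathcal G)$, for all $N\ge2$ we have $C^{-1}\le h_N\le C$ and*

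$$\sup_{y\in E^N}|h_N(y)-W(m(y))|\le\frac{C\log N}{\sqrt N},\qquad\mathrm{Ent}(\pi_N|\mu_N)\le\frac CN .$$

**Remark:** Every event therefore has the same probability at equilibrium as under independent sampling, up to a factor that does not depend on $N$. In particular, Sanov's theorem holds under $\pi_N$ with rate function $\mathrm{Ent}(\cdot|\mu)$.

**Proof:** Since $a^N\le h_N\le A^N$, we may assume that $N$ is large.

Let $R(x,\cdot)=(1-\epsilon)\delta_x+\epsilon\mu$ and $\mathbf R=R^{\otimes N}$. Then $\mathbf P=\tilde{\mathbf P}\mathbf R$. We also have $\kappa(x,z,y)=\int R(y,du)\tilde\kappa(x,z,u)$, which gives

$$p(x,y)=\int\mathbf R(y,du)\,\tilde p(x,u),\qquad\zeta(\eta)=\tilde\zeta(\eta R),\qquad\Theta(\eta)=\tilde\Theta(\eta R).\tag{10}$$

*Step 1: two entropy inequalities.* Write $H(\nu)=\mathrm{Ent}(\nu|\mu_N)$. The first inequality is a standard form of Shearer's lemma:

$$H(\nu\mathbf R)\le(1-\epsilon)H(\nu).\tag{11}$$

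To see it, write $H(\nu)=\sum_iH_i$ by the chain rule, where $H_i$ is the mean relative entropy of coordinate $i$ given the earlier ones. By the chain rule and convexity, the marginal of $\nu$ on a set $S$ of coordinates has relative entropy at most $\sum_{i\in S}H_i$. Averaging over the random set $S$ of coordinates kept by $\mathbf R$ gives (11), again by convexity.

Next, Lemmas 3.1 and 3.2 together with (4) give $\mu_N((\tilde Z-1)^2)\le C/N$. Since $\mu_N(\tilde Z)=1$ and $C^{-1}\le\tilde Z\le C$, Taylor's formula yields $\mu_N(\tilde Z^{\pm2/\epsilon})\le1+C/N$. The variational formula for entropy then shows that, for every probability measure $\nu$,

$$|\nu(\log\tilde Z)|\le\frac\epsilon2H(\nu)+\frac CN.\tag{12}$$

*Step 2: the entropy of $\pi_N$.* Let $\nu=\pi_N\tilde{\mathbf P}$, so that $\pi_N=\nu\mathbf R$ and $H(\nu)<\infty$. Markov kernels decrease relative entropy, and $\mu_N\tilde{\mathbf P}=\tilde Z\mu_N$. Using (11) and (12), we get

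$$H(\nu)=\mathrm{Ent}(\nu|\tilde Z\mu_N)+\nu(\log\tilde Z)\le H(\pi_N)+\frac\epsilon2H(\nu)+\frac CN\le\Big(1-\frac\epsilon2\Big)H(\nu)+\frac CN.$$

Hence $H(\pi_N)\le H(\nu)\le C/N$.

*Step 3: the backward chain forgets its starting point.* Start from $Y_0=y$. For $n\ge0$, draw $U_n$ from $\mathbf R(Y_n,\cdot)$ and then $Y_{n+1}$ from $\tilde B(U_n,\cdot)$. Let $\nu_n$ be the law of $Y_n$. Since $(\tilde Z\mu_N)\tilde B=\mu_N$, the inequalities (11) and (12) give, for $n\ge1$,

$$H(\nu_{n+1})\le\mathrm{Ent}(\nu_n\mathbf R|\tilde Z\mu_N)\le\Big(1+\frac\epsilon2\Big)H(\nu_n\mathbf R)+\frac CN\le\Big(1-\frac\epsilon2\Big)H(\nu_n)+\frac CN.$$

The bounds on $\tilde\kappa$ give $H(\nu_1)\le CN$. By Pinsker's inequality there is an integer $n\le C\log N$, independent of $y$, such that

$$\|\nu_n-\mu_N\|_{tv}\le C/\sqrt N.\tag{13}$$

*Step 4: the pointwise estimate.* Invariance and (10) give $h_N(y)=\mathbb E_y(\tilde Z(U_0)h_N(Y_1))$. Put

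$$v(y)=\frac{h_N(y)}{W(m(y))},\qquad\Gamma_j=\tilde Z(U_j)\,\frac{W(m(Y_{j+1}))}{W(m(Y_j))}.$$

Iterating, we obtain

$$v(y)=\mathbb E_y(\Gamma_0\cdots\Gamma_{n-1}\,v(Y_n)).\tag{14}$$

Let $\eta=m(y)$. The coordinates of $U_0$ are independent, so (4) gives $\mathbb E_y|m(U_0)-\eta R|_*\le C/\sqrt N$. We apply Lemmas 3.1 and 3.2 to $\tilde\kappa$ and use (4) and (10). This gives

$$\mathbb E_y|\tilde Z(U_0)-\zeta(\eta)|+\mathbb E_y|m(Y_1)-\Theta(\eta)|_*\le C/\sqrt N.$$

Since $W(\eta)=\zeta(\eta)W(\Theta(\eta))$, Lemma 3.1 implies $\sup_y\mathbb E_y|\Gamma_0-1|\le\delta$ with $\delta=C/\sqrt N$. By telescoping and the Markov property,

$$\mathbb E_y|\Gamma_0\cdots\Gamma_{n-1}-1|\le\sum_{j<n}(1+\delta)^j\delta\le\frac{C\log N}{\sqrt N}.$$

Together with (13) and (14), this shows that $|v(y)-\mu_N(v)|\le C\|v\|N^{-1/2}\log N$.

Finally, $\mu_N(h_N)=1$, so

$$|\mu_N(v)-1|\le\|v\|\,\mu_N(|W\circ m-1|)\le C\|v\|/\sqrt N.$$

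Therefore $\|v-1\|\le C\|v\|N^{-1/2}\log N$. As $\|v\|$ is finite, this forces $\|v\|\le2$ for large $N$. The remaining assertions follow, since $C^{-1}\le W\le C$. ∎

### 3.3 Applications

#### 3.3.1 Gases on finite abelian groups

Let $\mu$ be uniform on a finite abelian group. Suppose that a collision sends $x$ to $x-z$ with probability $1-\delta$, and to a uniform point with probability $\delta>0$. Then $T_\eta$ is a random walk, so $\Theta(\eta)=\mu$ and

$$W(\eta)=\prod_{\chi\ne1}\frac1{1-(1-\delta)\eta(\chi)}.$$

The product runs over the nontrivial characters.

#### 3.3.2 An exactly solvable class

We now drop $(\mathcal G)$ and suppose that the partner only decides whether a jump takes place. Let $M$ be a Markov kernel with $\mu M=\mu$, let $r:E\to[0,1]$ be measurable, and take

$$K((x,z),\cdot)=(1-r(z))\,\delta_x+r(z)\,M(x,\cdot).$$

Put $\rho(x)=m(x)(r)$, and let $\Delta_i$ be the operator $M-Id$ acting on coordinate $i$.

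**Proposition 3.4** *For every bounded measurable $F$ on $E^N$,*

$$\int_{\{\rho>0\}}\frac{\mathbf PF-F}{\rho}\,d\mu_N=-\int_{\{\rho=0\}}\sum_{i=1}^N\Delta_iF\,d\mu_N.\tag{15}$$

*In particular, if $\inf r>0$, the measure $\rho^{-1}\mu_N$ is invariant for every $N$.*

**Proof:** For $S\subset\{1,\dots,N\}$ let $\Delta_S=\prod_{i\in S}\Delta_i$. Expanding (1) gives $\mathbf PF=\sum_S\rho^{|S|}\Delta_SF$. Consider

$$Q=\sum_{S\ne\emptyset}\rho^{|S|-1}\Delta_SF.$$

The function $\rho^{|S|-1}$ is a linear combination of functions of at most $|S|-1$ coordinates. Each of these omits some $i\in S$, and $\Delta_SF$ has zero $\mu$-integral in $x^i$. Hence $\mu_N(Q)=0$.

It remains to note that $Q=(\mathbf PF-F)/\rho$ on $\{\rho>0\}$ and that $Q=\sum_i\Delta_iF$ on $\{\rho=0\}$. ∎

If $E$ is finite and both $M$ and $r$ are positive, then $(\mathcal G)$ holds and $W(\eta)=\mu(r)/\eta(r)$. For nonconstant $r$, the variance of $\rho$ under $\mu_N$ has order $1/N$. The entropy bound of Theorem 3.3 therefore has the right order.

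## 4 McKean's two-velocity gas

### 4.1 Description of the Model, Green Function

In this section $c$ and $C$ are positive absolute constants. Let $X_n$ be the number of negative velocities in the collision system. It is a Markov chain on $\{0,\dots,N\}$, and its transition matrix $P$ is given by

$$\sum_lP(k,l)z^l=(\rho+(1-\rho)z)^k\,(1-\rho+\rho z)^{N-k},\qquad\rho=k/N.\tag{16}$$

Note that $P(k,\cdot)=P(N-k,\cdot)$, that $P(N,0)=1$, and that $P(k,0)>0$ for every $k$. The lifetime is $\tau=\inf\{n:X_n=0\}$.

**Theorem 4.1** *For every $N\ge1$ and $1\le k\le N$, the expected number of visits to $k$ starting from $X_0=1$ is*

$$g(k)=\frac1k\binom Nk.$$

*Consequently $\mathbb E_1(\tau)=\sum_{j=1}^N(2^j-1)/j$.*

**Proof:** McKean's gas is the case of Proposition 3.4 in which $r=1_{\{-1\}}$ and $M$ changes the sign. For a function $f$ of the number of negative velocities, (15) reads

$$\sum_{k=1}^Ng(k)\,(Pf-f)(k)=f(0)-f(1).$$

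Let $P_*$ be the restriction of $P$ to $\{1,\dots,N\}$. Taking indicator functions for $f$, we obtain

$$g=\delta_1+gP_*,\qquad\sum_{k=1}^Ng(k)P(k,0)=1.\tag{17}$$

Since $P_*^n\to0$, it follows that $g=\sum_n\delta_1P_*^n$. Finally,

$$\sum_kg(k)=\int_0^1\frac{(1+t)^N-1}t\,dt=\sum_{j=1}^N\int_0^1(1+t)^{j-1}dt=\sum_{j=1}^N\frac{2^j-1}{j}.\qquad∎$$

**Remark:** If one random particle is updated at a time, with self-collisions allowed, the count is a birth and death chain. An elementary computation shows that its Green function from $1$ is $Ng$. Measured in sweeps, the two dynamics thus have the same mean occupation times, although (16) can jump from any interior state to any state.

### 4.2 The Lifetime

From now on $N$ is large. Let $s_k=1-2k/N$ be the mean velocity, and define

$$\mathcal C=\{k:s_k^2\le2/N\},\qquad k_*=\lfloor N/2\rfloor,\qquad\sigma=\inf\{n\ge1:X_n\in\{0,k_*\}\}.$$

**Lemma 4.2** *We have*

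$$P(k,l)\ge e^{-4}\,2^{-N}\binom Nl,\qquad k\in\mathcal C,\quad0\le l\le N.\tag{18}$$

*Moreover, $\mathbb E_k(\sigma^2)\le CN^3$ and $\mathbb P_k(X_\sigma=0)\le C/N$ for $1\le k\le N-1$.*

**Proof:** If $x$ has $k$ negative entries, then $\mathbf P(x,y)=2^{-N}\prod_i(1+s_kx^iy^i)$. We average over the $y$ with $l$ negative entries, using Jensen's inequality and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. The average of the product is at least $\exp(Ns_k^2s_l-Ns_k^2)\ge e^{-4}$. This proves (18).

A direct computation gives

$$s_k^2-\mathbb E_k(s_{X_1}^2)=(1-s_k^2)(s_k^2-1/N).$$

Outside $\mathcal C\cup\{0,N\}$, both factors are at least $1/N$ and their sum is at least $1/2$. Their product is then at least $1/(4N)$. By optional stopping, the set $\mathcal C\cup\{0,N\}$ is reached in mean time at most $4N$.

From that set, the next state lies in $\{0,k_*\}$ with probability at least $c/\sqrt N$, by (18). Thus, for every $k$ and $j$,

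$$\mathbb P_k(\sigma>j(8N+1))\le(1-c/\sqrt N)^j.$$

This gives the moment bound, as well as $\mathbb P_k(\sigma>N^2)\le C/N$.

By (17) we have $gP_*\le g$, and hence $g(k)\mathbb P_k(\tau=n)\le1$ for all $n\ge1$. By symmetry,

$$\mathbb P_k(\tau\le n)\le\frac n{g(k\wedge(N-k))},\qquad1\le k\le N-1.\tag{19}$$

For $3\le k\le N-3$ the denominator is at least $cN^3$. Therefore

$$\mathbb P_k(X_\sigma=0)\le\mathbb P_k(\tau\le N^2)+\mathbb P_k(\sigma>N^2)\le C/N.$$

For $k\in\{1,2,N-2,N-1\}$, (19) gives $P(k,\{0,N\})\le\mathbb P_k(\tau\le2)\le2/N$. We also have $P(k,[3,N-3])\ge c$, because for fixed $k$ the law $P(k,\cdot)$ converges to that of $k+\mathrm{Poisson}(k)$. So the chain leaves these four states through $\{0,N\}$ with probability at most $C/N$. Otherwise the previous case applies. ∎

**Theorem 4.3** *Uniformly in $1\le k\le N-1$,*

$$\mathbb E_k(\tau)=\frac{2^{N+1}}N\Big(1+O\Big(\frac1N\Big)\Big).$$

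*For any sequence of such initial states, $N2^{-N-1}\tau$ converges in law to an exponential variable of mean one.*

**Proof:** For $k=1$ the estimate follows from Theorem 4.1. The strong Markov property gives

$$\mathbb E_k(\tau)=\mathbb E_k(\sigma)+\mathbb P_k(X_\sigma=k_*)\,\mathbb E_{k_*}(\tau).$$

By Lemma 4.2, the estimate passes from $1$ to $k_*$, and then to every $k$. The same lemma reduces the convergence in law to the case $k=k_*$.

Under $\mathbb P_{k_*}$, the path consists of independent excursions, stopped at the first one that ends at $0$. Their number $\gamma$ is geometric with parameter $q=\mathbb P_{k_*}(X_\sigma=0)$. Let $d=\mathbb E_{k_*}(\sigma)\ge1$.

Wald's first identity gives $\mathbb E_{k_*}(\tau)=d/q$, so $q$ is exponentially small. Wald's second identity gives

$$\mathbb E_{k_*}\big((q\tau/d-q\gamma)^2\big)=q\,\mathrm{Var}_{k_*}(\sigma)/d^2\le CqN^3\longrightarrow0.$$

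Since $q\gamma$ converges to the exponential law, so does $\tau/\mathbb E_{k_*}(\tau)$. ∎

### 4.3 The Final Collapse

Let $\lambda$ be the last time at which $X_n\in\mathcal C$, that is, at which $|X_n-N/2|\le\sqrt{N/2}$. We put $\lambda=0$ if there is no such time.

Let $(V_j)$ be the Galton-Watson process with $V_0=1$ and the Borel offspring law $e^{-k}k^{k-1}/k!$, $k\ge1$. By the Borel-Tanner formula [10], its transition probabilities are

$$\frac lk\,\frac{e^{-k}k^{k-l}}{(k-l)!},\qquad k\ge l\ge1.\tag{20}$$

This process is nondecreasing and tends to infinity almost surely.

**Theorem 4.4** *For any initial states in $\{1,\dots,N-1\}$, the variables $\tau-\lambda-\log_2\log N$ are tight as $N\to\infty$. The finite dimensional distributions of $(X_{\tau-j})_{j\ge1}$ converge to those of $(V_j)_{j\ge1}$.*

**Proof:** On $\{X_\sigma=k_*\}$, the segment $(X_n)_{\lambda\le n\le\tau}$ is part of the path after $\sigma$. By Lemma 4.2, its law depends on the initial state only up to $C/N$ in total variation. The first assertion implies that the length of this segment tends to infinity in probability. It therefore suffices to prove both assertions under $\mathbb P_1$.

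We reverse time from absorption, as in [15]. By Theorem 4.1,

$$\mathbb P_1(\tau\ge j,\,X_{\tau-1}=k_1,\dots,X_{\tau-j}=k_j)=g(k_j)P(k_j,k_{j-1})\cdots P(k_1,0).$$

Thus $\widehat X_j=X_{\tau-j}$ is a Markov chain started from $0$. With the convention $g(0)=1$, its transitions are $\widehat P(l,k)=g(k)P(k,l)/g(l)$ for $k\ge1$. By (17), it is killed only from the state $1$, with probability $1/N$.

With $\rho=k/N$, its first step has the law

$$b(k)=\frac1k\binom Nk\rho^k(1-\rho)^{N-k},\qquad1\le k\le N.$$

For $k<N$, let $\alpha\in\mathbb R^N$ have $k$ entries equal to $(1-\rho)/\rho$ and $N-k$ entries equal to $\rho/(1-\rho)$. The mean of these entries is $1$. If $e_l$ denotes the elementary symmetric polynomial of degree $l$, then (16) gives

$$\widehat P(l,k)=l\,b(k)\,e_l(\alpha)\Big/\binom Nl,\qquad l\ge1,\quad1\le k<N,\tag{21}$$

while $\widehat P(l,N)=0$ for $l\ge1$.

For fixed $k\ge l$, we have $b(k)\to e^{-k}k^{k-1}/k!$ and $e_l(\alpha)\sim\binom kl(N/k)^l$. So (21) converges to (20), which proves the second assertion.

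It remains to estimate the time at which $\widehat X$ hits $\mathcal C$. When finite, this time equals $\tau-\lambda$. We show that each step roughly squares the state.

*Lower bound on the hitting time.* Maclaurin's inequality gives $e_l(\alpha)\le\binom Nl$, and Stirling's formula gives $b(k)\le Ck^{-1}(1+k\wedge(N-k))^{-1/2}$. Hence $\widehat P(l,[x,N])\le Cl/\sqrt x$ for $l,x\ge1$. Integrating this tail bound yields

$$\sum_k\widehat P(l,k)\log k\le2\log l+C.$$

In the same way, $\sum_kb(k)\log k\le C$. Setting $\log\widehat X_j=0$ after killing, we get $\mathbb E(\log\widehat X_j)\le C2^j$ for $j\ge1$.

Since $\mathcal C\subset[N/4,N]$, Markov's inequality shows that $\mathcal C$ is hit within $j$ steps with probability at most $C2^j/\log N$.

*Upper bound on the hitting time.* Let $k\le N/4$, $l\ge2$ and $u=l/N$. Because the $\alpha_i$ have mean one,

$$u^l(1-u)^{N-l}e_l(\alpha)\le\prod_i(1-u+u\alpha_i)=\prod_i\big(1+u(\alpha_i-1)\big)e^{-u(\alpha_i-1)}.$$

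All factors on the right lie in $[0,1]$. Moreover, $k$ of them equal $(1+t)e^{-t}$ with $t\ge l/(2k)$. We use the inequalities $t-\log(1+t)\ge\min(t,t^2)/4$ and $\binom Nlu^l(1-u)^{N-l}\ge c/\sqrt l$. With (21), they give

$$\widehat P(l,k)\le C\,l^{3/2}\,b(k)\exp\Big(-\min\Big\{\frac l8,\frac{l^2}{16k}\Big\}\Big).$$

Put $\phi(l)=l^2/(48\log l)$. Since $\sum_kb(k)=1$, we obtain

$$\widehat P\big(l,[1,\phi(l)\wedge(N/4)]\big)\le C/l,\qquad2\le l\le N.\tag{22}$$

For a large constant $L$, let $L_0=L$ and $L_{j+1}=\phi(L_j)$. Then $L_j\ge2^jL$ and $\log L_j\le2^j\log L$. Consequently

$$2^{-j}\log L_j\ge\log L-\sum_{i\ge0}2^{-i-1}\log(48\cdot2^i\log L)\ge1.$$

Start the reversed chain from a state at least $L$. By (22) and the monotonicity of $\phi$, with probability at least $1-\sum_jC/L_j\ge1-C/L$, its position after $j$ steps is at least $L_j$ until it reaches $[N/4,N]$. On this event it reaches $[N/4,N]$ within $\lceil\log_2\log N\rceil$ steps.

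From a state $l\ge N/4$, the chain leaves $[N/4,N]$ with probability at most $C/N$, by (22). On the other hand, (18) and Chebyshev's inequality give

$$\widehat P(l,\mathcal C)\ge e^{-4}\,\frac lN\sum_{k\in\mathcal C}2^{-N}\binom Nk\ge\frac{e^{-4}}8.$$

So it hits $\mathcal C$ within $j_1$ further steps, except with probability at most $(1-e^{-4}/8)^{j_1}+Cj_1/N$.

Finally, choose $j_0$ with $\mathbb P(V_{j_0}<L)\le1/L$ and use the convergence already proved. We conclude that

$$\limsup_{N\to\infty}\mathbb P_1\big(\widehat X\text{ misses }\mathcal C\text{ up to time }j_0+\lceil\log_2\log N\rceil+j_1\big)\le\frac CL+\Big(1-\frac{e^{-4}}8\Big)^{j_1}.$$

The right side can be made arbitrarily small, which proves tightness. ∎

## 5 Comparison of the two algorithms

By formula (52) of [8], one resampling step at equilibrium has excess variance $\mu([\mathcal K_\mu f-\mu(f)]^2)$ over one collision step. We first show that, under $(\mathcal G)$, any such excess is accompanied by an exponential distortion of the equilibrium.

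**Proposition 5.1** *Assume $(\mathcal G)$, and let $G\in\mathcal E$ be such that $\mathcal K_\mu(\cdot,G)$ is not $\mu$-almost everywhere constant. Then $\mu(G)>0$ and*

$$\liminf_{N\to\infty}\frac1N\log\frac{\overline\pi_N(G^N)}{\mu_N(G^N)}>0.$$

**Proof:** If $\mu(G)=0$, then $\mathcal K_\mu(\cdot,G)\equiv0$, which is excluded.

Every $\Phi(\eta)$ has a density with values in $[a,A]$. Since $\Phi(\eta)-\mu=(\eta-\mu)\mathcal K_\eta$, we have

$$\|\Phi(\eta)-\mu\|_{tv}\le(1-a)\|\eta-\mu\|_{tv}.$$

Under $\eta^{\otimes N}$, the density $N^{-2}\sum_{i,j}\kappa(x^i,x^j,y)$ of $\Phi(m(x))$ has bias and variance $O(1/N)$, uniformly in $y$ and $\eta$. Therefore

$$\int\eta^{\otimes N}(dx)\,\|\Phi(m(x))-\Phi(\eta)\|_{tv}\le C/\sqrt N.\tag{23}$$

Let $(\overline\xi_n)$ be the stationary chain (2), and put $\nu_n=\Phi(m(\overline\xi_n))$. The last two bounds give

$$\mathbb E\|\nu_1-\mu\|_{tv}\le C/\sqrt N+(1-a)\,\mathbb E\|\nu_0-\mu\|_{tv}.$$

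By stationarity, $\mathbb E\|\nu_0-\mu\|_{tv}\le C/\sqrt N$.

We have $\overline\pi_N(G^N)=\mathbb E(\nu_1(G)^N)$, and $\overline\xi_1$ has conditional law $\nu_0^{\otimes N}$. For any probability measure $\eta\le2\mu$, the variational formula and Jensen's inequality give

$$\frac1N\log\overline\pi_N(G^N)\ge\int\eta^{\otimes N}(dx)\log\Phi(m(x))(G)-\mathbb E(\mathrm{Ent}(\eta|\nu_0)).$$

By (23), the estimate on $\nu_0$ and the bounds on the densities, the right side converges to $\log\Phi(\eta)(G)-\mathrm{Ent}(\eta|\mu)$.

Take $\eta=(1+sf)\mu$ with $f=\mathcal K_\mu(\cdot,G)-\mu(G)$. Since $\mu\mathcal K_\eta=\mu$,

$$\Phi(\eta)(G)=\mu(G)+s\,\mu(f^2)+O(s^2),\qquad\mathrm{Ent}(\eta|\mu)=O(s^2).$$

As $\mu(f^2)>0$, a small $s>0$ gives the result. ∎

For McKean's gas the variance criterion does not distinguish the two algorithms at equilibrium, because $\mathcal K_\mu(x,\cdot)=\mu$. Indeed, given the mean velocity $s$, the next mean velocity is an average of independent signs. Its mean is $s^2$, and its variance is $(1-s^2)/N$ under (1) and $(1-s^4)/N$ under (2). Starting from $\mu_N$, the mean velocities at fixed times, multiplied by $\sqrt N$, therefore converge in both systems to independent standard Gaussian variables. The lifetimes nevertheless differ on the exponential scale.

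**Proposition 5.2** *For McKean's gas, for all large $N$ and every initial configuration, $\mathbb E(\overline\tau)\le1.76^N$.*

**Proof:** If the initial mean velocity is $s$, then

$$\mathbb P(\overline\tau\le2)=\mathbb E\Big(\Big(\frac{1+S^2}2\Big)^N\Big),$$

where $S$ is the average of $N$ independent signs of mean $s^2\ge0$. The integrand is a polynomial in these signs with nonnegative coefficients, so its expectation is smallest at $s=0$.

At $s=0$, keep only the configurations with $\lfloor N/8\rfloor$ negative signs, for which $S\ge3/4$. This gives, for every $s$,

$$\mathbb P(\overline\tau\le2)\ge q_N:=\binom N{\lfloor N/8\rfloor}\Big(\frac{25}{64}\Big)^N.$$

By the Markov property, $\mathbb E(\overline\tau)\le2/q_N$. By Stirling's formula, $q_N^{-1/N}\to8\cdot7^{7/8}/25<1.757$. ∎
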